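# One Weight per Sample: Polynomial-Time *a posteriori* Optimization of Two-Class Normal Mixtures by Emphasis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian classifier is built by fitting one normal density to each class. We ask how good it can be made by weighting the samples, each within its own class only. We use the emphasis scheme of Ristad and Yianilos, in which a covariance scales with the total weight and the mixing coefficients are free. Each class is assumed to affinely span the space.

For two classes the restriction costs nothing. Given rational data, a rational quadratic log-odds function and $\epsilon>0$, we find weights under which every sample's true label has log-odds at least that of the target, less $\epsilon$. The time is polynomial in the input length and $\log(1/\epsilon)$. It follows that the *a posteriori* likelihood can be globally optimized by such weights in polynomial time, whether or not the data are separable. We also show that the best iterate of a simple corrective rule approaches the optimum, in a number of passes polynomial in $1/\epsilon$ with data-dependent constants. For three classes, weights of this kind fail on an open set of linearly separable datasets.

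**Keywords:** *Normal Mixtures, Emphasis, Sample Weights, Quadratic Discriminant Analysis, Maximum Mutual Information (MMI), Corrective Training.*

## 1 Introduction

A normal mixture with one component per class is the classical Gaussian classifier. Given samples $s_1,\dots,s_n\in\mathbb R^d$ with labels $y_1,\dots,y_n$, one usually fits each component to the samples of its class. The result can be far from maximizing the *a posteriori* likelihood $\prod_j p(y_j|s_j)$, also known as the MMI criterion.

Ristad and Yianilos [12] asked whether this criterion can be optimized in the manner of EM [3], by varying only the *emphasis* placed on the samples. Their opening example improves a classifier by stressing one sample in each class, and they suggest raising the weights of mistakes. Their reparameterization theorem, however, lets every class borrow every sample. In their example, as in ordinary uses of sample weights, a sample counts only toward its own class. We call this *own-class emphasis* and ask:

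> Can own-class emphasis make the Gaussian classifier as good as any normal mixture, and can the weights be found efficiently?

Finding a good classifier is not the difficulty, since that is logistic regression on quadratic features. The difficulty is to express one by weights. The construction of [12] places all components nearly on top of one another, where the dependence on the weights is almost linear. Under own-class emphasis each mean is confined to the convex hull of its class, and these hulls may be far apart.

For two classes the answer to both parts is yes. Theorem 2 of section 3 shows that own-class emphasis can match any given mixture to within $\epsilon$, or beat it, on all samples simultaneously, in polynomial time. It rests on theorem 1 of section 2, whose idea is to *make the two fitted densities as alike as possible*. Theorem 3 analyzes a simple rule of the kind that [12] suggested. Theorem 4 of section 4 shows that the answer for three classes is no.

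Corrective training [1], extended Baum transformations [8], the TM algorithm [5] and risk-based calibration [11] all subtract a sample's statistics from rival classes. Heigold, Ney and Schlüter [7] give a monotone EM-style algorithm that updates model parameters. The discriminative frequency estimate of Su et al. [13] does use own-class weights, as a heuristic for discrete Bayesian networks, and the rule of theorem 3 is modeled on it. Mistake-driven Bayesian and least-squares learners have been analyzed for linear thresholds [10, 2], with bounds polynomial in the inverse margin. We know of no published result showing that own-class weights reach the *a posteriori* optimum of a Gaussian classifier, or finding separating weights in time polynomial in the input length.

We end the introduction by fixing the model. Until section 4 the labels are $y_j=\pm1$. Each class is assumed to affinely span $\mathbb R^d$, since otherwise its covariance is singular. Given weights $\gamma_j>0$, let $\nu_i$ be the total weight of class $i$, and put

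$$\mu_i=\frac1{\nu_i}\sum_{y_j=i}\gamma_js_j,\qquad \Sigma_i=\sum_{y_j=i}\gamma_j(s_j-\mu_i)(s_j-\mu_i)^t. \tag{1}$$

As in Eq. 11 of [12], the covariance is not normalized. The weighted maximum likelihood (ML) covariance is $\Sigma_i/\nu_i$.

Write $z=(1,x)$, $z_j=(1,s_j)$ and $Z_j=z_jz_j^t$. Let $A$ and $B$ be the sums of $\gamma_jZ_j$ over the positive and negative classes. Block inversion gives

$$z^tA^{-1}z=1/\nu_++(x-\mu_+)^t\Sigma_+^{-1}(x-\mu_+),$$

and likewise for $B$. The log-odds of the induced mixture is therefore $f_\gamma+b$, where

$$f_\gamma(x)=\tfrac12\,z^t(B^{-1}-A^{-1})z \tag{2}$$

and the mixing coefficients can give $b$ any value. We report $b$ in place of these coefficients. Dividing all weights by $c$ multiplies $f_\gamma$ by $c$.

Every two-component normal mixture has a quadratic log-odds function $f$, and its negative log *a posteriori* likelihood is

$$L(f)=\sum_j\log\bigl(1+e^{-y_jf(s_j)}\bigr).$$

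We write $|\cdot|$ for the Euclidean and Frobenius norms, and $\langle G,Y\rangle=\operatorname{tr}(G^tY)$.

## 2 Separating Two Classes by Making Them Alike

This section solves a problem about matrices to which our question reduces.

**Definition 1** *A system is a list of pairs $(P_j,Q_j)$, $1\le j\le m$, of positive semidefinite $D\times D$ matrices with $\sum P_j$ and $\sum Q_j$ positive definite. It is separable if some symmetric $G$ has $\langle G,P_j-Q_j\rangle>0$ for all $j$. For positive weights $w$ put*

$$A=\sum w_jP_j,\quad B=\sum w_jQ_j,\quad \Delta=A-B,\quad F=B^{-1}-A^{-1}.$$

*The margins are $g_j=\langle F,P_j-Q_j\rangle$, and $w$ solves the system if all of them are positive.*

The weights define two norms,

$$\|G\|=|A^{1/2}GB^{1/2}|,\qquad \|Y\|_*=|A^{-1/2}YB^{-1/2}|.$$

The first increases with the weights and the second decreases. Since $\Delta=AFB$, we may define

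$$S=\|F\|^2=\|\Delta\|_*^2=\operatorname{tr}(A^{-1}B)+\operatorname{tr}(B^{-1}A)-2D.$$

This is twice the Jeffreys divergence between centered normal densities with covariances $A$ and $B$. Neither $S$ nor the products $w_jg_j$ change when all weights are scaled together.

For symmetric $G$ let

$$\sigma_j(G)=\operatorname{tr}(GBGP_j)+\operatorname{tr}(GAGQ_j),\qquad \sigma_j=\sigma_j(F).$$

Each $\sigma_j(\cdot)$ is a nonnegative quadratic form that increases with the weights, and $\sum_jw_j\sigma_j(G)=2\|G\|^2$. Differentiating $S$ gives the basic identity

$$\partial S/\partial w_j=2g_j-\sigma_j. \tag{3}$$

So at a minimum of $S$ every margin is at least $\sigma_j/2\ge0$. Three obstacles remain. We cannot rely on convexity of $S$, its minimum may be exponentially small, and $\sigma_j$ may vanish.

We therefore descend on $\log S$, in the spirit of potential reduction [9], while slightly rewarding the growth of every weight. The main point is that the weights cannot *all* grow unless $S$ falls. If only some grow, they eventually dominate a subspace and can be treated separately. A similar splitting along subspaces is used in Forster decompositions [4].

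Fix a separable system. For a set $H$ of indices write $P_H=\sum_{j\in H}P_j$ and $Q_H=\sum_{j\in H}Q_j$. Choose $\Lambda\ge100mD$ such that:

(a) for every $H$, the nonzero eigenvalues of $P_H$ and $Q_H$ lie in $[1/\Lambda,\Lambda]$;

(b) if $\ker Q_H\not\subseteq\ker P_H$, then some unit vector $v\in\ker Q_H$ has $v^tP_Hv\ge1/\Lambda$, and likewise with $P,Q$ exchanged;

(c) some symmetric $G$ with $|G|\le\Lambda$ has $\langle G,P_j-Q_j\rangle\ge1$ for all $j$.

Such a $\Lambda$ always exists. For a rational system, $\log\Lambda$ may be taken to be a fixed polynomial in the input length. Indeed, after denominators are cleared, the product of the nonzero eigenvalues in (a) is a positive integer, while (b) and (c) follow from Cramer's rule.

By (c) we have $|\Delta|\ge\sum w_j/\Lambda$. By (a) the eigenvalues of $A$ and $B$ are at most $\Lambda\sum w_j$. Hence

$$S\ge\Lambda^{-4}\ \text{ for all } w,\qquad S\le 2D\Lambda^2\le\Lambda^3\ \text{ at } w=(1,\dots,1). \tag{4}$$

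The algorithm's constants are

$$\Gamma=\Lambda^{26},\qquad R=(2\Gamma)^m,\qquad W=4R\Gamma^m,\qquad \eta=\frac1{1600m},$$

$$T_1=\Bigl\lceil m+\frac{4m\log W}{\eta}\Bigr\rceil,\qquad T=3T_1+2,\qquad \theta=\frac1{640T^2},\qquad \beta=1600\,\theta .$$

Note that $\beta m\eta=\theta$. Since $1/\theta$ is polynomial in $m$ and $\log\Lambda$, we may enlarge $\Lambda$ so that $\theta\ge1/\Lambda$.

**Definition 2** *Given $w$, call $j$ frozen if $w_j\ge W$. Let $\mathcal B$ consist of the $\delta\in[0,\eta]^m$ that vanish on frozen indices. Primes denote quantities at the weights $w'_j=(1+\delta_j)w_j$. Put*

$$\varphi(\delta)=\log S'+\sum_jc_j\delta_j,\qquad c_j=\frac{w_j\sigma_j}{2S}-\beta .$$

*A step from $w$ is a $\delta\in\mathcal B$ such that*

$$\varphi(\delta)\le\varphi(0)+\theta,\qquad \langle\nabla\varphi(\delta),\bar\delta-\delta\rangle\ge-\beta\eta/4\quad\forall\bar\delta\in\mathcal B. \tag{5}$$

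*Its gain is $\lambda=\log(S/S')$. It is quiet if $\lambda\le\theta$ and every $\delta_j\le\eta/2$.*

**Proposition 1** *For a rational system and rational weights with $S\le\Lambda^4$, a step can be computed in polynomial time.*

**proof:** Fix $\delta^\circ\in\mathcal B$ and let $h(\delta)=\langle c,\delta\rangle+32|\delta-\delta^\circ|^2$. We claim that $S'e^h$ is strongly convex on $\mathcal B$.

Move from a point of $\mathcal B$ along a unit vector, with parameter $t$. Normalizing by the matrices $A,B$ at that point, the divergence becomes

$$S(t)=\operatorname{tr}\bigl[(I+t\tilde P)^{-1}(E+t\tilde Y)(I+t\tilde Q)^{-1}(E+t\tilde Y)^t\bigr].$$

Here $E=A^{-1/2}\Delta B^{-1/2}$, and the symmetric matrices $\tilde P,\tilde Q$ have operator norm at most 1. At $t=0$,

$$\dot S=2\langle E,\tilde Y\rangle-\langle E,\tilde PE+E\tilde Q\rangle,$$

$$\tfrac12\ddot S=|\tilde Y|^2-2\langle\tilde Y,\tilde PE+E\tilde Q\rangle+|\tilde PE|^2+|E\tilde Q|^2+\langle\tilde PE,E\tilde Q\rangle .$$

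With $a=|E|$ and $u=|\tilde Y|$, this gives $|\dot S|\le2au+2a^2$ and $\ddot S\ge2u^2-8au$. Also $|c|\le1+\beta\sqrt m\le2$, so $|\dot h|\le2+64\eta\sqrt m\le3$, and $\ddot h=64$. The second derivative of $Se^h$, divided by $e^h$, is therefore at least

$$2u^2-20au+52a^2\ \ge\ 2a^2\ \ge\ 2\Lambda^{-4}.$$

This proves the claim. Since $u\le2\sqrt{S+2D}$, the same formulas bound the first two derivatives of $S'e^h$ and of $\varphi$ by $\Lambda^{O(1)}$.

The ellipsoid method minimizes a convex function on a box to within $2^{-q}$, in time polynomial in $q$ and the logarithm of a gradient bound, when values and gradients can be approximated in polynomial time [6]. By strong convexity, we can thus locate the minimizer of $\varphi(\delta)+32|\delta-\delta^\circ|^2$ to any polynomial number of bits.

Start at $\delta^\circ=0$ and repeatedly replace $\delta^\circ$ by this minimizer, as in the proximal point method. Each move lowers $\varphi$ by at least 32 times its squared length, and by Eq. 4 the total decrease is $O(\log\Lambda)$. So within polynomially many moves one has length at most $\beta/(512\sqrt m)$. First-order optimality at its endpoint gives Eq. 5, with $0$ in place of $\theta$ and $\beta\eta/8$ in place of $\beta\eta/4$. The spare room absorbs numerical errors of size $\Lambda^{-C}$, for a sufficiently large constant $C$. □

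The spare room also lets us round the new weights down to $O(\log\Lambda)$ significant bits. We keep them in that form throughout.

The next proposition says that $F$ cannot move far unless $S$ falls, and that a quiet step leaves positive margins.

**Proposition 2** *Every step satisfies $\lambda\ge-2\theta$ and*

$$\bigl(\|F'-F\|'\bigr)^2\le20(\lambda+3\theta)S. \tag{6}$$

*If the step is quiet, then $w'_jg'_j\ge\theta S'$ for every $j$ not frozen at $w$.*

**proof:** Put $U=A'-A$, $V=B'-B$, $Y=U-V$ and $G=F'-F$. Abbreviate

$$\rho=\|G\|',\qquad u=\|Y\|'_*,\qquad \kappa=\sum\delta_jw_j\sigma_j,\qquad \kappa'=\sum\delta_jw_j\sigma'_j,\qquad \varepsilon=\lambda+3\theta .$$

Since $\beta\sum\delta_j\le\theta$, the first part of Eq. 5 gives $0\le\kappa/(2S)\le\lambda+2\theta$. Hence $\lambda\ge-2\theta$, $S'\le\frac43S$ and $\kappa\le2\varepsilon S$.

By Eq. 3,

$$\partial_j\varphi=\frac{w_j(2g'_j-\sigma'_j)}{S'}+\frac{w_j\sigma_j}{2S}-\beta. \tag{7}$$

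Taking $\bar\delta=0$ in Eq. 5 then gives $2\langle F',Y\rangle\le\kappa'+2\theta S'$. The norm $\|\cdot\|_*$ decreases with the weights, so

$$S\ge(\|\Delta'-Y\|'_*)^2=S'-2\langle F',Y\rangle+u^2 .$$

Together with $S-S'\le\lambda S$, these inequalities yield

$$u^2\le\varepsilon S+\kappa'. \tag{8}$$

Next, $\sigma'_j\le2\sigma'_j(F)+2\sigma'_j(G)$ and $\sigma'_j(F)\le(1+\eta)\sigma_j$. Summing with coefficients $\delta_jw_j$ gives

$$\kappa'\le3\kappa+4\eta\rho^2. \tag{9}$$

Finally, $AFB=\Delta$ and $A'F'B'=\Delta'$ imply $A'GB'=Y-UFB'-AFV$. We have

$$U(A')^{-1}U\preceq\eta U,\qquad V(B')^{-1}V\preceq\eta V,\qquad A(A')^{-1}A\preceq A.$$

Taking the norm $\|\cdot\|'_*$ of each term therefore gives

$$\rho\le u+\sqrt{\eta(1+\eta)\operatorname{tr}(FBFU)}+\sqrt{\eta\operatorname{tr}(FAFV)}\le u+\sqrt\kappa .$$

By Eqs. 8 and 9,

$$\rho^2\le2\varepsilon S+8\kappa+8\eta\rho^2\le18\varepsilon S+\rho^2/10,$$

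which proves Eq. 6.

Now suppose the step is quiet. Then $\rho^2\le80\theta S\le100\theta S'$. For an unfrozen $j$, take $\bar\delta=\delta+(\eta/2)e_j$ in Eq. 5 to obtain $\partial_j\varphi\ge-\beta/2$. Also,

$$w_j\sigma_j\le w_j\sigma'_j(F)\le\tfrac32w_j\sigma'_j+3w_j\sigma'_j(G)\le\tfrac32w_j\sigma'_j+6\rho^2 .$$

Eq. 7 and $S'\le\frac43S$ now give

$$2w_jg'_j\ \ge\ \beta S'/2+w_j\sigma'_j-\tfrac23w_j\sigma_j\ \ge\ \beta S'/2-4\rho^2\ \ge\ \beta S'/4 .$$

Since $\beta/8\ge\theta$ and $w'_j\ge w_j$, the last assertion follows. □

We now show that widely separated weights split the problem in two. Suppose $P_H$ and $Q_H$ have the same range $\mathcal V$. The pairs in $H$ then form a separable system on $\mathcal V$, which satisfies (a)–(c) with the same $\Lambda$. Denote its divergence and margins by $S^H$ and $g^H_j$. The remaining pairs, compressed to $\mathcal V^\perp$, define $S^\perp$ and $g_j^\perp$. These are zero if $\mathcal V^\perp=0$.

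**Proposition 3** *Let $H$ be a nonempty proper set of indices with $\min_{j\in H}w_j\ge\Gamma\max_{j\notin H}w_j$.*

1. *If $S\le\Lambda^4$, then $P_H$ and $Q_H$ have the same range.*
2. *Suppose they have the same range, and that either $S$ or $S^H+S^\perp$ is at most $\Lambda^4$. Then $S$ is within $\Lambda^{-7}$ of $S^H+S^\perp$. Moreover $w_jg_j$ is within $\Lambda^{-7}$ of $w_jg_j^H$ for $j\in H$, and of $w_jg_j^\perp$ for $j\notin H$.*

**proof:** If the ranges differ then, up to exchanging $A$ and $B$, property (b) gives a $v$ with $v^tAv/v^tBv\ge\Gamma/\Lambda^2$. This forces $S+2D\ge\Lambda^{24}$, which proves the first part.

For the second let $\xi=\Lambda^{-12}$. Write $A=A_H+C$ and $B=B_H+C^*$, where $A_H,B_H$ collect the terms in $H$. Divide $C$ and $C^*$ into blocks along $\mathcal V\oplus\mathcal V^\perp$. By (a), each of $C_{11}$ and $C^*_{11}$ is at most $\xi^2A_H$ and at most $\xi^2B_H$. Since $C\succeq0$,

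$$2|v^tC_{12}\bar v|\le\xi^{-1}v^tC_{11}v+\xi\,\bar v^tC_{22}\bar v .$$

Hence $(1-\xi)\hat A\preceq A\preceq(1+2\xi)\hat A$, where $\hat A=A_H\oplus C_{22}$. The same holds for $B$ and $\hat B=B_H\oplus C^*_{22}$.

Replacing $A,B$ by $\hat A,\hat B$ thus changes $S+2D$ by a factor within $1\pm4\xi$, and turns $S$ into $S^H+S^\perp$.

The quantity $w_jg_j$ is a signed sum of four nonnegative terms such as $w_j\operatorname{tr}(B^{-1}P_j)$, whose total is at most $S+4D$. The replacement changes each term by a factor within $1\pm4\xi$. For $j\in H$ the result is $w_jg_j^H$. For $j\notin H$ it is $w_jg_j^\perp$ plus a contribution of absolute value at most $4D\xi^2$ from the first block. All errors are below $\Lambda^{-7}$. □

**Theorem 1** *Every separable system has a solution. If the system is rational, a rational solution can be computed in time polynomial in the input length.*

**proof:** The algorithm starts at $w=(1,\dots,1)$ and works in *phases*. A phase begins with weights $w^0\in[1,R]^m$ and divergence $S_0\le\Lambda^3$. It takes steps until one is quiet or until $S\le e^{-\theta}S_0$.

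*A phase has at most $T$ steps.* Weights never decrease within a phase, and they freeze on reaching $W$. So at most $T_1$ steps have some $\delta_j>\eta/2$, and each of these raises $\log S$ by at most $2\theta$. Every other step that is not quiet lowers $\log S$ by more than $\theta$, so there are at most $2T_1+1$ of those. In particular $S\le e^{2\theta T}S_0\le2S_0$ throughout the phase.

*A quiet step occurs within polynomially many phases.* If a phase ends without one, sort the weights. Wherever two consecutive weights have ratio above $2\Gamma$, divide all weights above the gap by a power of two that brings the ratio into $[\Gamma,2\Gamma]$. This changes neither $S^H$ nor $S^\perp$, so by proposition 3 it changes $S$ by at most $2\Lambda^{-7}$. By Eq. 4, all these operations together raise $\log S$ by less than $\theta/2$.

A common rescaling now puts the weights in $[1,R]^m$, and a new phase begins with $\log S_0$ smaller by at least $\theta/2$. By Eq. 4 there are $O(\theta^{-1}\log\Lambda)$ phases.

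*At the quiet step some weight is still small.* The gains in the final phase sum to at most $2\theta$, so the numbers $\lambda+3\theta$ sum to at most $4T\theta$. Let $\|\cdot\|_0$ be the norm at $w^0$. It is dominated by the norm at every later point of the phase. By Eq. 6 and Cauchy–Schwarz, the final matrix $F$ and the initial matrix $F_0$ satisfy

$$\|F-F_0\|_0\le\sqrt{T\cdot 40S_0\cdot4T\theta}=\tfrac12\sqrt{S_0}.$$

Since $\|F_0\|_0=\sqrt{S_0}$, we get $\|F\|_0\ge\frac12\sqrt{S_0}$. If every weight had grown by a factor of at least 4, we would have

$$\|F\|_0\le\tfrac14\|F\|\le\tfrac14\sqrt{2S_0},$$

a contradiction. So some final weight is at most $4R$.

*Recursion.* By proposition 2 and Eq. 4, every index that was not frozen before the quiet step now has $w_jg_j\ge\Lambda^{-5}$. If none was frozen we are done.

Otherwise, the sorted weights climb from at most $4R$ to the smallest frozen weight, which is at least $4R\Gamma^m$. Two consecutive weights along the way have ratio at least $\Gamma$. Let $H$ be the set of indices above this gap. It is a proper subset and contains all frozen indices. By proposition 3 it forms a system on a subspace, and

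$$w_jg_j^\perp\ge\Lambda^{-5}-\Lambda^{-7}\quad(j\notin H),\qquad S^\perp\le2\Lambda^3+\Lambda^{-7}.$$

Solve the system $H$ recursively, with the same constants. Scale its solution by a power of two so that its smallest weight is between $\Gamma$ and $2\Gamma$ times the largest weight outside $H$. Leave the weights outside $H$ unchanged, so that $g_j^\perp$ and $S^\perp$ are unchanged too.

By proposition 3 and induction, the output for a system of $k\le m$ pairs satisfies

$$w_jg_j\ge\Lambda^{-5}-2k\Lambda^{-7}>0\quad\forall j,\qquad S\le3k\Lambda^3\le\Lambda^4,$$

and the ratio of any two of its weights is at most $(4W\Gamma)^k$. The output is therefore a solution.

Each level makes at most one recursive call, on fewer pairs. A subsystem is handled through pseudoinverses of sums of the original matrices, so input lengths do not grow with the depth. Proposition 1 now gives the time bound.

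For real data a step always exists, namely a minimizer of $\varphi$ on $\mathcal B$. The same argument then proves existence. □

## 3 Own-Class Emphasis

We return to the labeled dataset, which need not be separable. Our main result says that own-class emphasis can compete with any mixture on every sample at once.

**Theorem 2** *Suppose there are two classes, each affinely spanning $\mathbb R^d$. For every polynomial $f^\circ$ of degree at most two and every $\epsilon>0$, there are positive weights $\gamma$ with $\nu_+=\nu_-$ and a number $b$ such that*

$$y_j\bigl(f_\gamma(s_j)+b\bigr)>y_jf^\circ(s_j)-\epsilon\qquad\forall j. \tag{10}$$

*If the samples and $f^\circ$ are rational, then rational $\gamma$ and $b$ can be computed in time polynomial in the input length and $\log(1/\epsilon)$.*

**proof:** Decreasing $\epsilon$ by at most half, assume it is a power of two. For each positive sample $j$ and negative sample $l$, let

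$$t_{jl}=f^\circ(s_j)-f^\circ(s_l)-2\epsilon,$$

and form the pair of $(d+2)\times(d+2)$ matrices

$$P_{jl}=Z_j\oplus\max(-t_{jl},0),\qquad Q_{jl}=Z_l\oplus\max(t_{jl},0).$$

Add one more pair, $P_0=0\oplus2$ and $Q_0=0\oplus1$. These pairs form a system because both classes span. If $f^\circ(x)=z^tG^\circ z$, then $G^\circ\oplus1$ separates the system.

Theorem 1 provides a solution $w$. Its matrix is block diagonal, say $F=F_1\oplus\tau$. The extra pair forces $\tau>0$, and the others give

$$z_j^tF_1z_j-z_l^tF_1z_l>\tau\,t_{jl}.$$

Put $\gamma_j=\frac\tau2\sum_lw_{jl}$ and $\gamma_l=\frac\tau2\sum_jw_{jl}$. The class totals are equal, and Eq. 2 gives $f_\gamma(x)=z^tF_1z/\tau$. So for all $j,l$,

$$f^\circ(s_j)-\epsilon-f_\gamma(s_j)<f^\circ(s_l)+\epsilon-f_\gamma(s_l).$$

Take $b$ midway between the largest left side and the smallest right side. □

**Corollary 1** *For rational data as in theorem 2, weights $\gamma$ and an offset $b$ with*

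$$L(f_\gamma+b)\le\inf_fL(f)+\epsilon$$

*can be computed in time polynomial in the input length and $\log(1/\epsilon)$. The infimum is over all quadratics, and need not be attained.*

**proof:** Assume $\epsilon<1$ and let $K=\log(3n/\epsilon)$. Any $f$ with $L(f)\le L(0)$ has $y_jf(s_j)\ge-n$ for all $j$. The inequalities

$$y_j\tilde f(s_j)\ge\min\bigl(y_jf(s_j),K\bigr)$$

are feasible in the coefficients of a quadratic $\tilde f$, and their right sides have size at most $n+K$. By Cramer's rule they have a solution whose coefficients are at most $2^q(n+K)$ in size, with $q$ polynomial in the input length. This solution has

$$L(\tilde f)\le L(f)+ne^{-K}=L(f)+\epsilon/3.$$

The function $L$ is convex, so the ellipsoid method on this box finds a rational $f^\circ$ within $2\epsilon/3$ of the infimum. Apply theorem 2 with tolerance $\epsilon/(3n)$. Each term of $L$ is decreasing and 1-Lipschitz in $y_jf(s_j)$. □

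When only the decisions matter, the change of covariance scale in Eq. 1 is unnecessary.

**Corollary 2** *For data as in theorem 2 and any quadratic $f^\circ$, there are own-class weights whose ordinary weighted ML means and covariances, with suitable mixing coefficients, classify correctly every sample with $y_jf^\circ(s_j)>0$. For rational inputs the weights and the offset can be computed in polynomial time.*

**proof:** Apply theorem 2 with $\epsilon$ below every positive value of $y_jf^\circ(s_j)$. Since $\nu_+=\nu_-=\nu$, the ML densities have log-odds $\nu f_\gamma$ plus a constant. Choose the mixing coefficients so that this constant is $\nu b$. □

Thus own-class weights attain the least training error of any quadratic classifier. If a quadric separates the classes, no target $f^\circ$ is needed, because theorem 1 applies directly to the pairs $(Z_j,Z_l)$.

Corollary 1 first finds a good classifier and then finds weights for it. We next give a rule that works with the weights alone. Start from $\gamma_j=1$, fix $\eta>0$, and repeat:

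1. Choose $c\in[0,\infty]$ to minimize $L(cf_\gamma)$. Call $cf_\gamma$ the current *iterate*. It is the classifier induced by the weights $\gamma/c$.
2. Let $r_j$ be the probability that the iterate gives to the wrong label of $s_j$. Stop if all $r_j$ vanish.
3. Add $\eta r_j/h$ to each $\gamma_j$, where $h=\sum_jr_jz_j^t(A^{-1}+B^{-1})z_j$.

The values $c=0$ and $c=\infty$ are understood as limits. Apart from the scalar search, a pass costs about as much as an EM iteration.

**Theorem 3** *Suppose there are two classes, each affinely spanning $\mathbb R^d$. Let $D=d+1$ and $0<\eta\le1/(32D)$. Let $\chi$ be the ratio of the largest to the smallest eigenvalue among the initial matrices $A$ and $B$. The best of the first $1+\lfloor6D\eta^{-2}\log(2\chi)\rfloor$ iterates has loss at most*

$$L(f)+(32D\eta)^{1/4}\,|G|\sum_j|z_j|^2$$

*for every quadratic $f(x)=z^tGz$ with $G$ symmetric.*

**proof:** Put $\rho=(32D\eta)^{1/4}\le1$, and suppose that all these iterates violate the bound for some $G$. Then $G\neq0$, since every iterate has loss at most $L(0)$.

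Let $U$ and $V$ be the sums of $r_jZ_j$ over the two classes. Put $X=U+V$, $Y=U-V$, $M=A+B$ and $\tau=\operatorname{tr}M$, and define $\Delta$ and $F$ as before.

Optimality of $c$ gives $\langle F,Y\rangle\le0$ and $c\langle F,Y\rangle=0$, the latter as a limit if $c=\infty$. Convexity of $L$ then gives

$$\langle G,Y\rangle\ge L(cf_\gamma)-L(f)\ge\rho|G|\operatorname{tr}X .$$

Convexity at the zero function shows in the same way that $\langle G,\Delta\rangle\ge\rho|G|\tau$ initially. Hence $|\Delta|\ge\rho\tau$ at all times.

Perform an update continuously, with $\dot A=U$ and $\dot B=V$, for time $\eta/h_0$, where $h_0$ is the value of $h$ at its start. Define

$$J=2\log\det(M/2)-\log\det A-\log\det B,\qquad N=\operatorname{tr}(\Delta M^{-1}\Delta)/\tau,$$

$$\Phi=J+\tfrac12\rho^2N+8\eta\bigl(D\log(\tau/D)-\log\det M\bigr).$$

All three terms of $\Phi$ are nonnegative, and $\rho^2\le N\le1$. Initially $\Phi\le3D\log(2\chi)$.

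Let $a=\operatorname{tr}(M^{-1}X)$, $p=\operatorname{tr}X/\tau$ and $\sigma=h/2-2a$. Simultaneous diagonalization shows that

$$\tfrac12(A^{-1}+B^{-1})-2M^{-1}=\tfrac12M^{-1}\Delta(A^{-1}+B^{-1})\Delta M^{-1}\succeq\frac2\tau M^{-1}\Delta^2M^{-1}.$$

Thus $\sum_jr_j|\Delta M^{-1}z_j|^2\le\tau\sigma/2$. Differentiation and Cauchy–Schwarz give

$$\dot J=-\sigma+\tfrac12\langle F,Y\rangle,\qquad \dot N\le\sqrt{2p\sigma}-\rho^2p\le\sigma/\rho^2-\rho^2p/2 .$$

Since $8\eta D=\rho^4/4$, it follows that

$$\dot\Phi\le-\sigma/2-8\eta a+\tfrac12\langle F,Y\rangle\le-2\eta h+\tfrac12\langle F,Y\rangle .$$

During the update $h_0/(1+\eta)\le h\le h_0$. The derivative of $\langle F,Y\rangle$ is at most

$$\operatorname{tr}(A^{-1}U)^2+\operatorname{tr}(B^{-1}V)^2\le h_0^2,$$

so $\langle F,Y\rangle\le\eta h_0$. Therefore $\dot\Phi\le-\eta h_0/2$, and each update lowers $\Phi$ by at least $\eta^2/2$. After the stated number of updates $\Phi$ would be negative. □

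## 4 The Limitations of Own-Class Emphasis

With three classes, own-class emphasis can fail even when the label of a sample is simply the index of its largest coordinate. We construct twelve such samples in $\mathbb R^3$.

For $k\in\{1,2,3\}$ and $t\in\{1,2\}$, let $p_{k,t}=k(1,1,1)-te_k$. Let $\mathcal T_i$ be the tetrahedron on the four points with $k\ne i$. These lie on two skew lines, so $\mathcal T_i$ is nondegenerate.

Write $\{i,l,k\}=\{1,2,3\}$ and $t'=3-t$. The point $p_{k,t}$ is a vertex of both $\mathcal T_i$ and $\mathcal T_l$. Its barycentric coordinate in $\mathcal T_i$ is

$$b(x)=\frac1{t'-t}\Bigl(x_k-x_i+t'\,\frac{x_i-l}{k-l}\Bigr).$$

Its coordinate $\tilde b$ in $\mathcal T_l$ is obtained by exchanging $i$ and $l$.

The vectors $\nabla b$, $\nabla\tilde b$ and $e_i-e_l$ are linearly independent. To see this, consider a linear relation among them. The $k$th coordinate forces the first two coefficients to be opposite. Summing all coordinates then forces them to vanish, because $1/(k-l)\ne1/(k-i)$. We may therefore choose $v$ with

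$$\langle\nabla b,v\rangle=1,\qquad\langle\nabla\tilde b,v\rangle=-1,\qquad v_i-v_l=1.$$

Replace $p_{k,t}$ by the sample $p_{k,t}+\epsilon v$ in class $i$ and the sample $p_{k,t}-\epsilon v$ in class $l$. Call these two samples *partners*, and write $j^*$ for the partner of $j$. For small $\epsilon>0$, each sample's label is the index of its largest coordinate.

Let $b_j$ be the barycentric coordinate of $s_j$ in the tetrahedron formed by its class. Our choice of $v$ gives $b_j(s_{j^*})=1-2\epsilon+O(\epsilon^2)$. For the other members $u$ of that class, $b_j(s_{u^*})=O(\epsilon)$. So for small $\epsilon$,

$$\sum_{u:\,y_u=y_j}b_j(s_{u^*})^2<1\qquad\forall j. \tag{11}$$

Now take any positive weights. On a tetrahedron,

$$z^t\Bigl(\sum_j\gamma_jZ_j\Bigr)^{-1}z=\sum_jb_j(x)^2/\gamma_j .$$

So for any scaling of the covariances and any mixing coefficients, the negative logarithm of the joint density of class $i$ has the form

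$$q_i(x)=\alpha_i+\sum_{y_j=i}c_jb_j(x)^2,\qquad c_j>0 .$$

By Eq. 11,

$$\sum_uq_{y_u}(s_{u^*})<4\sum_i\alpha_i+\sum_jc_j=\sum_uq_{y_{u^*}}(s_{u^*}).$$

Some sample is therefore strictly more probable under its partner's class than under its own. In contrast, an even mixture with means $e_i$ and covariances $\lambda I$ has *a posteriori* likelihood tending to 1 as $\lambda\to0$. All the inequalities used are strict and persist under small perturbations of the samples. We have proved:

**Theorem 4** *There is a nonempty open set of linearly separable datasets in $\mathbb R^3$, with three classes of four samples each, on which every mixture obtained by own-class emphasis misclassifies a sample. This holds even if each covariance may be rescaled freely and the mixing coefficients are arbitrary. Such mixtures have a posteriori likelihood below $1/2$, whereas the supremum over all three-component normal mixtures is 1.*

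## 5 Concluding Remarks

For two classes, discriminative training of a Gaussian classifier can be expressed, efficiently and to any accuracy on the training set, as a choice of one weight per sample. For three classes this is impossible in general, so some further freedom is needed, such as the sharing of samples allowed in [12].

Theorem 2 controls the classifier at the samples, and does not reproduce the target's class functions elsewhere. The algorithm behind it has large exponents and uses exponentially varying weights, so we do not propose it for practical use. The rule of theorem 3 is simple, but our bound for it is slow and concerns only the best iterate. We have not shown that its likelihood increases monotonically.

It would be interesting to find one rule with both the simplicity of theorem 3 and the speed of theorem 1. The case of several hidden components per class is also left open, since Eq. 3 relies on there being one normal density on each side.
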